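# On the coverage error of posterior quantiles: a sharp lower bound attained by conjugate priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the frequentist coverage of posterior quantiles of a real functional. For independent observations and an arbitrary prior, we prove a sharp information inequality for the sampling variance of the posterior normal score of the true value. Suppose further that the model is i.i.d. and identifiable and that the prior does not depend on $n$. Suppose also that the posterior mass within $n^{-r/2}$ of the true value vanishes for all $r>\rho$, where $0<\rho<1$. We show that the squared coverage error on the probit scale, averaged over the levels, the prior and $\log n$, is asymptotically at least $2(1-\sqrt\rho)$, and we characterize equality. For linear functionals such as point values in Gaussian white noise, each rate-minimax conjugate prior of Babenko and Belitser minimizes this error. The minimum is over all priors with the same scaling in $n$ that contract at the minimax rate and whose credible bounds withstand shifts by the Sobolev class.

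*Keywords:* Conjugate prior; Credible bound; Frequentist coverage; Mutual information; Posterior convergence rate.

## 1 Introduction

Consider the sequence form of the Gaussian white noise model,

$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i=1,2,\dots, \tag{1}$$

with $\theta\in\ell_2$ and independent standard normal $\xi_i$. The quantity of interest is $\Phi(\theta)=\sum_i b_i\theta_i$, where

$$|b_i|\le 1,\qquad N^{-1}\sum_{i\le N}b_i^2\to\kappa>0\quad\text{as }N\to\infty. \tag{2}$$

Up to a constant factor, the value at a point of a signal with trigonometric coefficients $\theta$ has this form. Over the Sobolev class $\Theta_\beta(Q)=\{\theta:\sum_i i^{2\beta}\theta_i^2\le Q\}$, $\beta>1/2$, the minimax quadratic risk has order $n^{-\rho_*}$, where $\rho_*=1-1/(2\beta)$.

Babenko and Belitser (2009) showed that this rate is attained by the conjugate priors

$$\pi_{\delta,\beta}:\quad \theta_i\overset{ind}{\sim}\mathcal N\big(0,\ i^{-2\beta+\delta}n^{-\delta/(2\beta)}\big),\qquad \delta<\min\{2\beta-1,\ \beta+1/2\}. \tag{3}$$

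The member free of $n$, $\delta=0$, is due to Li and Zhao (2002). Babenko and Belitser end by pointing to the frequentist behaviour of credible intervals. Their computations also contain a coincidence. The ratio of the variance term to the Bayes risk tends to $1-1/(2\beta-\delta)$, which for $\delta=0$ is exactly the rate exponent $\rho_*$. The rest of the risk is squared bias, and it distorts the coverage. We ask whether some other prior can do better.

For Gaussian priors the distortion is well understood. Wahba (1983) and Nychka (1988) explained the average coverage of spline intervals by viewing the bias as an additional random error. Cox (1993) and Freedman (1999) found incorrect coverage at almost every signal drawn from the prior. Knapik et al. (2011) and Yang et al. (2017) studied the limiting coverage for linear functionals, and Szabó et al. (2015) treated an estimated smoothness parameter. Exact coverage is available for many functionals estimable at the parametric rate; see Castillo and Nickl (2013).

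Less is known for general priors. A posterior mean with positive Bayes risk cannot be unbiased (Blackwell and Girshick, 1954), and Ritov et al. (2014) bound this bias from below for priors of bounded support. The bias–variance inequalities of Derumigny and Schmidt-Hieber (2023) hold for all estimators, so they leave room for undersmoothing. Müller and Norets (2016) and Duanmu et al. (2023) construct priors with correct coverage at one given sample size and level. We know of no published sharp bound on the coverage error that holds for all priors.

In this paper we show that the coincidence above is the case of equality in a general inequality. Theorem 1 is non-asymptotic and holds for any independent observations, any prior and any functional. Theorem 2 concerns identifiable i.i.d. models and priors free of $n$. It turns a lower bound on the posterior rate into the best possible lower bound on the coverage error, and it shows that equality forces the coverage to behave as under a Gaussian prior. Theorem 3 returns to model (1). There each prior (3) is optimal among all priors, Gaussian or not, that have the same scaling in $n$, contract at the minimax rate and withstand Sobolev shifts.

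The coverage statements concern one-sided bounds and parameters typical for the prior. They are averaged over the levels and over $\log n$, and the latter averaging cannot be dropped.

## 2 Preliminaries

Let $Y_1,Y_2,\dots$ be i.i.d. with law $P_\theta$, $\theta\in\Theta$. The parameter and sample spaces are standard Borel, and $\theta\mapsto P_\theta$ is measurable and one-to-one. Let $\Phi:\Theta\to\mathbb R$ be measurable and let $\pi$ be a prior. We write $P,E$ for the joint law and its expectation, and $P_\theta,E_\theta$ for those given $\theta$. If $\pi(A)>0$, then $P_A,E_A$ refer to conditioning on $\theta\in A$. The posterior law of $\Phi(\theta)$ given $Y_1,\dots,Y_n$ is denoted by $\Pi_n$.

Model (1) with integer $n$ is of this type, since $X$ is the sufficient mean of $n$ observations with unit noise. There we take $\Theta=\{\theta\in\ell_2:\sum_i b_i\theta_i\text{ converges}\}$.

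Let $G$ be the standard normal distribution function. For a law $\mu$ on $\mathbb R$ put

$$u_\mu(x,v)=\mu((-\infty,x))+v\,\mu(\{x\}).$$

If $W\sim\mu$ and $V$ is an independent uniform variable on $(0,1)$, then $u_\mu(W,V)$ is uniform; see Rüschendorf (2009). With $V$ independent of everything else, define

$$U_n=u_{\Pi_n}(\Phi(\theta),V),\qquad Z_n=G^{-1}(U_n),\qquad c_n(\theta,\gamma)=P_\theta(U_n\le\gamma).$$

We call $Z_n$ the *normal score*. If $\Pi_n$ has no atoms, $V$ plays no role and $c_n(\theta,\gamma)$ is the coverage of the upper credible bound of level $\gamma$. Otherwise it is the coverage of the usual randomized bound.

Under $P$ the score is exactly $\mathcal N(0,1)$. Hence its sampling mean $m_n(\theta)=E_\theta Z_n$ and variance $v_n(\theta)=\operatorname{Var}_\theta Z_n$ satisfy $E(m_n^2+v_n)=1$. Coverage at $\theta$ is correct at all levels if and only if the score is also $\mathcal N(0,1)$ under $P_\theta$.

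Let $\zeta_n(\theta,p)$ be the $p$-quantile of $Z_n$ under $P_\theta$. Then $G(\zeta_n(\theta,p))$ is the nominal level needed to obtain coverage $p$. We define the *coverage error* by

$$D_n(\theta)=\int_0^1\big(\zeta_n(\theta,p)-G^{-1}(p)\big)^2\,dp .$$

We also use a measure that does not involve the probit scale: $K_n(\theta)$ is the Kullback–Leibler divergence of the law of $U_n$ under $P_\theta$ from the uniform law.

To describe rates, put

$$T_n(r)=\Pi_n\big(\{x:|x-\Phi(\theta)|>n^{-r/2}\}\big).$$

Following Castillo (2008), we express that the posterior is no faster than $n^{-\rho/2}$ on $A$ by the condition

$$T_n(r)\to1\ \text{ in }P_A\text{-probability, for every }r>\rho. \tag{4}$$

The logarithmic average of a sequence is

$$\langle x\rangle_n=\sum_{k\le n}\frac{x_k}{k}\Big/\sum_{k\le n}\frac1k .$$

The logarithmic density of a set of integers is the limit of this average for its indicator. A bounded nonnegative sequence satisfies $\langle x\rangle_n\to0$ if and only if it tends to zero along a set of logarithmic density one.

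We use two classical inequalities. The first is that of Efron and Stein (1981), in the form of Theorem 3.1 of Boucheron et al. (2013). If $Z$ is a square integrable function of independent $Y_1,\dots,Y_n$, and $Z^{(i)}$ is any function of the variables other than $Y_i$, then

$$\operatorname{Var}Z\le\sum_{i=1}^nE\big(Z-Z^{(i)}\big)^2. \tag{5}$$

The second is due to Talagrand (1996). For every law $\nu$ on $\mathbb R$,

$$W_2^2\big(\nu,\mathcal N(0,1)\big)\le2\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,1)\big), \tag{6}$$

where $W_2$ is the $L_2(0,1)$-distance between quantile functions. Mutual information is denoted by $I$, and logarithms are natural.

## 3 Main results

We first record the Gaussian benchmark. In model (1), let $\theta_i\overset{ind}\sim\mathcal N(0,\tau_i^2)$ with $\tau_i>0$ and $\sum_i\tau_i^2<\infty$. Put $w_i=n\tau_i^2/(1+n\tau_i^2)$. Then $\Pi_n=\mathcal N(\sum_ib_iw_iX_i,s_n^2)$, and $Z_n$ is normal under $P_\theta$, with

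$$s_n^2=\frac1n\sum_ib_i^2w_i,\qquad m_n(\theta)=\frac1{s_n}\sum_ib_i(1-w_i)\theta_i,\qquad v_n=\frac{\sum_ib_i^2w_i^2}{\sum_ib_i^2w_i}. \tag{7}$$

Thus $D_n=m_n^2+(1-\sqrt{v_n})^2$ and $2K_n=m_n^2+v_n-1-\log v_n$, so that

$$Em_n^2=1-v_n,\qquad ED_n=2(1-\sqrt{v_n}),\qquad EK_n=\tfrac12\log(1/v_n). \tag{8}$$

For the priors (3), $w_i=(1+(i/N)^a)^{-1}$ with $a=2\beta-\delta>1$ and $N=n^{1/(2\beta)}$. Summation by parts and (2) give

$$\sum_ib_i^2w_i^q\sim\kappa NB_q,\qquad B_q=\int_0^\infty(1+u^a)^{-q}\,du,\quad q=1,2.$$

Integration by parts gives $B_1=a(B_1-B_2)$. Therefore

$$s_n^2\asymp n^{-\rho_*},\qquad v_n\to1-\frac1{2\beta-\delta}. \tag{9}$$

For general priors we start from the following consequence of (6).

**Lemma 1.** *Let $\mu,\mu'$ be laws on $\mathbb R$, let $W\sim\mu$, and let $V$ be uniform and independent of $W$. Then*

$$E\big[G^{-1}(u_\mu(W,V))-G^{-1}(u_{\mu'}(W,V))\big]^2\le2\,\mathrm{KL}(\mu\|\mu').$$

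*Proof.* We may assume that the right side is finite. The first variable is standard normal. Let $\nu$ be the law of the second. This variable would be standard normal if $W$ had law $\mu'$, so data processing gives $\mathrm{KL}(\nu\|\mathcal N(0,1))\le\mathrm{KL}(\mu\|\mu')$.

Both variables are nondecreasing functions of $(W,V)$ in the lexicographic order. Their joint law is therefore the quantile coupling, and the left side equals $W_2^2(\nu,\mathcal N(0,1))$. Now apply (6). $\square$

**Theorem 1.** *Let $Y_1,\dots,Y_n$ be independent given $\theta$, not necessarily identically distributed. For every prior and every measurable real functional $\Phi$,*

$$E\operatorname{Var}(Z_n\mid\theta,V)\le2\sum_{i=1}^nI\big(\Phi(\theta);Y_i\mid Y_j,\ j\le n,\ j\ne i\big). \tag{10}$$

*If $\Pi_n$ has no atoms, the left side is $Ev_n$. In the i.i.d. case, the right side is $2n\,I(\Phi(\theta);Y_n\mid Y_1,\dots,Y_{n-1})$.*

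*Proof.* Let $\Pi^{(i)}$ be the posterior law of $\Phi(\theta)$ with $Y_i$ left out. Let $Z^{(i)}$ be the corresponding score, formed with the same $V$. Given $(\theta,V)$, the observations are independent and $Z^{(i)}$ does not involve $Y_i$. By (5), the left side of (10) is at most $\sum_iE(Z_n-Z^{(i)})^2$.

Now condition on the data instead. Then $\Phi(\theta)$ has law $\Pi_n$, and Lemma 1 gives

$$E\big[(Z_n-Z^{(i)})^2\mid Y_1,\dots,Y_n\big]\le2\,\mathrm{KL}(\Pi_n\|\Pi^{(i)}).$$

The expectation of this divergence is the $i$-th mutual information in (10). In the i.i.d. case these informations are equal by exchangeability. $\square$

**Remark 1.** The Gaussian priors above attain (10) up to the factor $n/(n-1)$, so the constant 2 is sharp. Indeed, keep the $\tau_i$ fixed and let $n\ge2$. Then

$$s_{n-1}^2-s_n^2=\sum_i\frac{b_i^2\tau_i^4}{(1+(n-1)\tau_i^2)(1+n\tau_i^2)}\le\frac{v_ns_n^2}{n-1}.$$

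The right side of (10) is thus $n\log(s_{n-1}^2/s_n^2)\le nv_n/(n-1)$.

**Remark 2.** Inequality (10) holds with the same constant for a vector $(\Phi_1,\dots,\Phi_d)$, with the sum of $d$ variances on the left. Form the $j$-th score from the posterior of $\Phi_j$ given $\Phi_1,\dots,\Phi_{j-1}$, repeat the proof, and add the results by the chain rule. Sums of leave-one-out informations also serve as measures of algorithmic stability; see Raginsky et al. (2016).

The next theorem is our main result. It makes no assumption on the shape of the posterior or on the regularity of the model.

**Theorem 2.** *In the i.i.d. model of Section 2, let $\pi$ be a prior that does not depend on $n$. Let $\pi(A)>0$ and $0<\rho<1$, and assume (4). Then*

$$\limsup_{n\to\infty}\langle E_Av\rangle_n\le\rho,\qquad \liminf_{n\to\infty}\langle E_Am^2\rangle_n\ge1-\rho, \tag{11}$$

$$\liminf_{n\to\infty}\langle E_AD\rangle_n\ge2(1-\sqrt\rho),\qquad \liminf_{n\to\infty}\langle E_AK\rangle_n\ge\tfrac12\log(1/\rho). \tag{12}$$

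*Moreover, $\langle E_AD\rangle_n\to2(1-\sqrt\rho)$ if and only if, along a set of $n$ of logarithmic density one,*

$$\sup_{0<\gamma<1}\Big|c_n(\theta,\gamma)-G\Big(\frac{G^{-1}(\gamma)-m_n(\theta)}{\sqrt\rho}\Big)\Big|\to0\quad\text{in }P_A\text{-probability}. \tag{13}$$

*In that case, along the same set, the law of $m_n(\theta)$ under $P_A$ converges to $\mathcal N(0,1-\rho)$.*

*Proof.* Condition (4) does not bound the information about $\Phi(\theta)$. We therefore compare $Z_k$ with the score of a discretized functional under the prior $\pi(\cdot\mid A)$.

*Step 1: discretization.* Let $p_k=P(\theta\in A\mid Y_1,\dots,Y_k)$. As in Doob's consistency theorem, $\theta$ is almost surely a measurable function of $(Y_1,Y_2,\dots)$. Indeed, empirical frequencies determine $P_\theta$, and a one-to-one Borel map between standard Borel spaces has a Borel inverse. Martingale convergence then gives $E_A(1-p_k)\to0$.

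Fix $r>\rho$ and $n\ge2$. Divide $[-\log n,\log n]$ into at most $2n^{r/2}\log n+1$ intervals of length at most $n^{-r/2}$, and add the two remaining half-lines. Number these cells from left to right. Let $C^*$ be the cell containing $\Phi(\theta)$ and let $J$ be its number.

For $k\le n$, let $Z_k'=G^{-1}(U_k')$ be the score of the functional $J$ under the prior $\pi(\cdot\mid A)$, based on $Y_1,\dots,Y_k$ and a new independent uniform variable $V'$. Replacing $(\Phi,V)$ by $(J,V')$ changes $U_k$ by at most $\Pi_k(C^*)$. Replacing the prior changes the posterior by at most $1-p_k$ in total variation. Hence

$$E_A|U_k-U_k'|\le E_A(1-T_k(r))+P_A(|\Phi(\theta)|>\log k)+E_A(1-p_k)=:\eta_k .$$

The numbers $\eta_k$ do not depend on $n$ and tend to zero.

Under $P_A$, the variable $U_k'$ is uniform and $U_k$ has density at most $1/\pi(A)$. The function $G^{-1}$ truncated at $\pm M$ has Lipschitz constant $1/G'(M)$. So, with $\xi$ standard normal and any $M>0$,

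$$\big(E_A(Z_k-Z_k')^2\big)^{1/2}\le2\Big(\frac{E(|\xi|-M)_+^2}{\pi(A)}\Big)^{1/2}+\Big(\frac{2M\eta_k}{G'(M)}\Big)^{1/2}.$$

The infimum $\varepsilon_k$ of the right side over $M$ does not depend on $n$ and tends to zero. Taking $k=n$, we see in particular that

$$E_A(m_n^2+v_n)=E_AZ_n^2\to1,\qquad Z_n\Rightarrow\mathcal N(0,1)\ \text{ under }P_A. \tag{14}$$

*Step 2: the variance bound.* Apply Theorem 1 to $J$ and $\pi(\cdot\mid A)$ for each $k\le n$. With information computed under $P_A$, the chain rule gives

$$\sum_{k\le n}\frac1kE_A\operatorname{Var}(Z_k'\mid\theta,V')\le2I(J;Y_1,\dots,Y_n)\le2\log\big(2n^{r/2}\log n+3\big).$$

Since $Z_k$ does not involve $V'$, we have $\operatorname{Var}(Z_k\mid\theta,V')=v_k(\theta)$. The triangle inequality and $E_AZ_k'^2=1$ yield

$$E_Av_k\le E_A\operatorname{Var}(Z_k'\mid\theta,V')+2\varepsilon_k+\varepsilon_k^2 .$$

Thus $\limsup_n\langle E_Av\rangle_n\le r$. Letting $r\downarrow\rho$ and using (14) proves (11).

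*Step 3: the coverage bounds.* Put

$$\Delta_n(\theta,p)=\zeta_n(\theta,p)-m_n(\theta)-\sqrt\rho\,G^{-1}(p),\qquad e_n(\theta)=\int_0^1\Delta_n(\theta,p)^2\,dp .$$

With $\chi_n=\int_0^1\zeta_n(\theta,p)G^{-1}(p)\,dp$, we have $D_n=m_n^2+v_n+1-2\chi_n$ and $e_n=v_n+\rho-2\sqrt\rho\,\chi_n$. Eliminating $\chi_n$ gives

$$\sqrt\rho\,\big(D_n-2(1-\sqrt\rho)\big)=e_n+(\rho-v_n)+\sqrt\rho\,(m_n^2+v_n-1). \tag{15}$$

Similarly, if $\nu_{n,\theta}$ is the law of $Z_n$ under $P_\theta$, then

$$K_n-\tfrac12\log\frac1\rho=\mathrm{KL}\big(\nu_{n,\theta}\,\|\,\mathcal N(m_n,\rho)\big)+\frac{\rho-v_n}{2\rho}+\frac{m_n^2+v_n-1}{2}. \tag{16}$$

The first terms on the right of (15) and (16) are nonnegative. Averaging and using (11) and (14) proves (12).

*Step 4: equality.* The sequences $E_Ae_n$ and $E_AD_n$ are bounded. Suppose $\langle E_AD\rangle_n\to2(1-\sqrt\rho)$. Then (11), (14) and (15) give $\langle E_Ae\rangle_n\to0$, so $E_Ae_n\to0$ along a set of logarithmic density one.

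Conversely, suppose $E_Ae_n\to0$ along such a set. Since $(\sqrt{v_n}-\sqrt\rho)^2\le e_n$, we get $E_Av_n\to\rho$ along it. Then (15) gives $\langle E_AD\rangle_n\to2(1-\sqrt\rho)$.

Next we show that $E_Ae_n\to0$ is equivalent to (13). Give $(\theta,p)$ the product of $\pi(\cdot\mid A)$ and the uniform law. The supremum in (13) is the Kolmogorov distance between $\mathcal N(0,\rho)$ and the law of $Z_n-m_n$ under $P_\theta$. The normal distribution function is continuous and strictly increasing, so (13) holds if and only if $\Delta_n\to0$ in probability. Now $\zeta_n$ has the law of $Z_n$ under $P_A$, and $E_Am_n^4\le E_AZ_n^4\le3/\pi(A)$. Hence $\Delta_n$ has bounded fourth moments, and its convergence in probability is equivalent to $E_Ae_n\to0$.

Finally, if $\Delta_n\to0$ in probability, then $m_n(\theta)+\sqrt\rho\,G^{-1}(p)\Rightarrow\mathcal N(0,1)$ by (14). The two summands are independent, so $E_Ae^{itm_n}\to e^{-(1-\rho)t^2/2}$ for every real $t$. $\square$

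Since $A$ is arbitrary, we obtain a statement about individual parameters. It applies in particular to hierarchical priors, whose rate varies with $\theta$. Define

$$\rho(\theta)=\inf\{r>0:E_\theta T_n(r)\to1\},\qquad \inf\emptyset=\infty.$$

**Corollary 1.** *In the i.i.d. model of Section 2, let $\pi$ be any prior that does not depend on $n$. For $\pi$-almost every $\theta$ with $\rho(\theta)<1$,*

$$\limsup_{n\to\infty}\langle m^2(\theta)\rangle_n\ge1-\rho(\theta),\qquad\limsup_{n\to\infty}\langle D(\theta)\rangle_n\ge2\big(1-\sqrt{\rho(\theta)}\big).$$

*Proof.* Suppose the second assertion fails. Then for some rational $\rho\in(0,1)$ the set

$$A=\Big\{\theta:\rho(\theta)<\rho,\ \limsup_n\langle D(\theta)\rangle_n<2(1-\sqrt\rho)\Big\}$$

has positive mass. Condition (4) holds on $A$ by dominated convergence. Since $D_n\le2E_\theta Z_n^2+2$, the averages $\langle D\rangle_n$ are bounded in $L_2(\pi)$ and hence uniformly integrable. The reverse Fatou lemma gives $\limsup_n\langle E_AD\rangle_n<2(1-\sqrt\rho)$, contrary to (12). The first assertion follows from (11) in the same way. $\square$

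**Remark 3.** All these bounds are attained, for every $\rho\in(0,1)$. Take the prior $\pi_{0,\beta}$ with $\rho_*=\rho$. Its posterior density is at most $1/s_n$, so (4) holds and $\rho(\theta)\le\rho$. By (8) and (9), the bounds (11) and (12) are equalities for $A=\Theta$.

For the corollary, note that the $m_k(\theta)$ are jointly centred Gaussian under the prior. By (7), $0\le Em_km_l\le s_l/s_k\le C(k/l)^{\rho/2}$ for $k\le l$. Hence $\operatorname{Var}\langle m^2\rangle_n=O(1/\log n)$. Apply the Borel–Cantelli lemma along $n=\lceil e^{j^2}\rceil$ and use the monotonicity of the partial sums in between. This gives $\langle m^2\rangle_n\to1-\rho$, and so $\langle D\rangle_n\to2(1-\sqrt\rho)$, almost surely.

**Remark 4.** Since $D_n\ge(1-\sqrt{v_n})^2$, bound (11) shows that $E_AD_n$ can tend to zero only along a set of upper logarithmic density at most $\rho$. This density can be attained, so the averaging over $n$ is necessary.

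To see this, take $b_i\equiv1$ and $t_j=e^{j^2}$. Let $\tau_i^2=1/t_j$ on the $j$-th of consecutive blocks of $\lceil t_j^{1-\rho}\rceil$ coordinates. For $t_j\le n\le t_{j+1}$ we have $s_n^2\ge t_{j+1}^{-\rho}/2=n^{-\rho+o(1)}$, so (4) holds. Now let $jt_j\le n\le t_j^{1-\rho}t_{j+1}^\rho/j$. Then $w_i\ge j/(j+1)$ on the first $j$ blocks, and the remaining $w_i$ have sum $O(t_j^{1-\rho}/j)$. By (7) and (8), $ED_n\to0$ along these $n$, which form a set of logarithmic density $\rho$.

**Remark 5.** There is a simpler analogue for the Bayes estimator $\tilde\Phi_n$, when $E\Phi^2<\infty$. Let $R_n$ be its Bayes risk and let $x_n=E\operatorname{Var}_\theta(\tilde\Phi_n)/R_n\le1$. By (5),

$$x_nR_n\le nE(\tilde\Phi_n-\tilde\Phi_{n-1})^2=n(R_{n-1}-R_n).$$

Hence $\sum_{k\le n}\log(1+x_k/k)\le\log(R_0/R_n)$. If $R_n\ge n^{-\rho-o(1)}$, it follows that $\limsup_n\langle x\rangle_n\le\rho$. In model (1), take any such prior, free of $n$, whose Bayes risk has the minimax order. On logarithmic average, at least the fraction $1/(2\beta)$ of that risk is squared bias.

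Condition (4) excludes narrow spikes of the posterior at the true value. The next lemma shows that spikes are excluded automatically if the posterior contracts at a polynomial rate and its credible intervals are not polynomially shorter.

**Lemma 2.** *In the i.i.d. model of Section 2, let $\pi$ not depend on $n$, and let $\pi(A)>0$ and $\rho>0$. Assume that*

*(i) $T_n(r)\to0$ in $P_A$-probability for every $r<\rho$;*

*(ii) for every $\eta>0$ there is $\alpha>0$ such that $\limsup_nP_A(T_n(r)<\alpha)\le\eta$ for all $r>\rho$.*

*Then (4) holds.*

*Proof.* Fix $r>\rho$ and $\varepsilon,\eta>0$, and take $\alpha$ from (ii). For an integer $L$, choose $\rho<r_0<\dots<r_L<r$ and numbers $\lambda_j$ with $r_{j-1}<\lambda_j\rho<r_j$, $j=1,\dots,L$. Then choose $r'<\rho<r''$ such that $r_{j-1}<\lambda_jr'$ and $\lambda_jr''<r_j$ for all $j$. Put $n_j=\lceil n^{\lambda_j}\rceil\ge n$.

Partition $\mathbb R$ into half-open cells $C$ of length $n^{-r/2}$, with midpoints $x_C$. For each cell, the sets

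$$S_j(C)=\{x:n^{-r_j/2}<|x-x_C|\le n^{-r_{j-1}/2}\},\qquad j=1,\dots,L,$$

are disjoint. Call $C$ *heavy* if $\Pi_n$ gives mass at least $\varepsilon$ to the union of $C$ and its two neighbours. There are at most $3/\varepsilon$ heavy cells.

Let $H_n$ be the event that the cell $C^*$ containing $\Phi(\theta)$ is heavy. Heaviness depends only on $Y_1,\dots,Y_n$, and posterior probabilities are martingales. Hence

$$\sum_{j=1}^LE\big[1_{H_n}\Pi_{n_j}(S_j(C^*))\big]\le E\sum_{C\text{ heavy}}\sum_{j=1}^L\Pi_{n_j}(S_j(C))=E\sum_{C\text{ heavy}}\sum_{j=1}^L\Pi_n(S_j(C))\le\frac3\varepsilon .$$

For large $n$, the choice of exponents gives $\Pi_{n_j}(S_j(C^*))\ge T_{n_j}(r'')-T_{n_j}(r')$. By (i) and (ii), this is at least $\alpha/2$ outside an event of $P_A$-probability at most $\eta+o(1)$. Therefore

$$\limsup_nP_A(H_n)\le\eta+\frac6{\varepsilon\alpha L\,\pi(A)} .$$

Let $L\to\infty$ and then $\eta\to0$. Since $1-T_n(r)<\varepsilon$ outside $H_n$, (4) follows. $\square$

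We return to model (1), now with real $n\ge1$. Accordingly, $\langle x\rangle_n$ stands for $(\log n)^{-1}\int_1^nx_t\,dt/t$ in the next theorem.

Call a family of priors $(\pi_n)$ *$\delta$-scaled* if $\pi_n$ is the law of $n^{-\delta/(4\beta)}\theta$, where $\theta$ has an arbitrary fixed law $\pi$ on $\Theta$. For $\delta=0$ these are all priors on $\Theta$ that do not depend on $n$. Call the family *reliable* for $\Theta_\beta(Q)$ if, with the posterior and the joint law computed from $\pi_n$,

$$ET_n(r)\to0\quad\text{for every }r<\rho_*, \tag{17}$$

$$\lim_{\gamma\uparrow1}\ \liminf_{n\to\infty}\ \inf_{h\in\Theta_\beta(Q)}\int c_n(\theta+h,\gamma)\,d\pi_n(\theta)=1. \tag{18}$$

By Chebyshev's inequality, (17) holds whenever the Bayes risk is $O(n^{-\rho_*})$. Condition (18) asks that bounds of a high enough level keep a high average coverage when the signal is shifted by a member of the Sobolev class.

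**Theorem 3.** *Assume (2). Let $\beta>1/2$, $Q>0$ and $\delta<\min\{2\beta-1,\beta+1/2\}$, and put $\rho=1-1/(2\beta-\delta)$. Every $\delta$-scaled family that is reliable for $\Theta_\beta(Q)$ satisfies*

$$\liminf_{n\to\infty}\langle Em^2\rangle_n\ge\frac1{2\beta-\delta},\qquad\liminf_{n\to\infty}\langle ED\rangle_n\ge2(1-\sqrt\rho),\qquad\liminf_{n\to\infty}\langle EK\rangle_n\ge\tfrac12\log(1/\rho).$$

*The conjugate family $\pi_{\delta,\beta}$ is $\delta$-scaled and reliable, and for it $Em_n^2$, $ED_n$ and $EK_n$ converge to these three bounds.*

*Proof.* We first derive condition (ii) of Lemma 2, with exponent $\rho_*$, by a two-point comparison as in Low (1997). Fix $\eta>0$, and put $\varepsilon=\min\{\sqrt Q,\eta/2\}$ and $M=\lfloor n^{1/(2\beta)}\rfloor$. Let $h_i=\varepsilon b_i(nM)^{-1/2}$ for $i\le M$, and $h_i=0$ otherwise. Then

$$h\in\Theta_\beta(Q),\qquad n\|h\|_2^2\le\varepsilon^2,\qquad\Phi(h)\sim\varepsilon\kappa\,n^{-\rho_*/2}.$$

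In particular, the laws of $X$ under $\theta$ and $\theta+h$ differ by at most $\varepsilon$ in total variation.

By (18), there is $\gamma<1$ such that $\int c_n(\theta+h,\gamma)\,d\pi_n(\theta)\ge1-\eta/2$ for all large $n$. Coverage at $\theta+h$ implies

$$\Pi_n\big([\Phi(\theta)+\Phi(h),\infty)\big)\ge1-\gamma .$$

This event therefore has $P$-probability at least $1-\eta$. On it, $T_n(r)\ge1-\gamma$ for each $r>\rho_*$ once $n$ is large. So (ii) holds with $\alpha=1-\gamma$.

Next we remove the scaling. Put $a=2\beta-\delta$. Multiplying $X$ by $n^{\delta/(4\beta)}$ gives model (1) with the fixed prior $\pi$ and information parameter $t=n^{a/(2\beta)}$. The scores do not change. The radius $n^{-r/2}$ becomes $t^{-\tilde r/2}$ with $\tilde r=(2\beta r-\delta)/a$. This increasing map sends $\rho_*$ to $\rho$. Hence (i) and (ii) of Lemma 2 hold for $\pi$, with $A=\Theta$ and exponent $\rho$, as $t\to\infty$ through the reals.

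Let $f(t)\in[0,1]$ be the value of $Ev_t$ for the prior $\pi$. It is measurable in $t$ by Bayes' formula. For $\lambda\in[1,2]$, the value $t=\lambda k$ corresponds to $k$ i.i.d. observations with noise variance $1/\lambda$. Lemma 2 and Theorem 2 give

$$\limsup_{n\to\infty}\frac1{\log n}\sum_{k\le n}\frac{f(\lambda k)}k\le\rho .$$

Since $\sum_{t/2\le k\le t}1/k=\log2+O(1/t)$, we have

$$\int_1^2\sum_{k\le n}\frac{f(\lambda k)}k\,\frac{d\lambda}\lambda=\log2\int_1^nf(t)\frac{dt}t+O(1).$$

The reverse Fatou lemma now yields $\limsup_n\langle f\rangle_n\le\rho$. Substituting a power of $n$ for $t$ preserves the upper limit of logarithmic averages, so $\limsup_n\langle Ev\rangle_n\le\rho$ for the original family. The three bounds follow from $E(m_n^2+v_n)=1$, (15) and (16).

It remains to consider $\pi_{\delta,\beta}$. It is $\delta$-scaled by (3). The three limits follow from (8) and (9). Condition (17) holds because the Bayes risk is $s_n^2\asymp n^{-\rho_*}$.

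To check (18), draw $\theta$ from the prior and generate the data from $\theta+h$. The score of $\Phi(\theta+h)$ is then $\mathcal N(m_n(h),1)$. With $N=n^{1/(2\beta)}$, the Cauchy–Schwarz inequality gives, uniformly over $h\in\Theta_\beta(Q)$,

$$m_n(h)^2\le\frac Q{s_n^2}\sum_i i^{-2\beta}\min\{1,(i/N)^{2a}\}=\frac{O(N^{1-2\beta})}{s_n^2}=O(1).$$

This is the bias estimate of Babenko and Belitser (2009), and it is where $\delta<\beta+1/2$ is used. The integral in (18) is thus at least $G(G^{-1}(\gamma)-C)$ for a constant $C$, which proves (18). $\square$

**Remark 6.** Take $\delta=0$. For every reliable prior, the root mean square of the bias $m_n$ of the score, averaged over the prior and $\log n$, is asymptotically at least $(2\beta)^{-1/2}$. This is about $0.71$ for $\beta=1$ and $0.5$ for $\beta=2$. The bounds decrease to zero as $\delta\to-\infty$. So the parameter $\delta$ in (3), which has no effect on the rate, determines the best calibration that a reliable prior with this scaling can achieve.

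**Remark 7.** The results make no claim about coverage at one prescribed level, or about equal-tailed intervals alone, where errors in the two tails may cancel. Nor do they bound the error on a set of prior mass zero, such as the Sobolev space under $\pi_{0,\beta}$. For the coverage of Gaussian credible intervals at such signals, see Knapik et al. (2011) and Yang et al. (2017).
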